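\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A short convergence proof for Hieu's hybrid method]{A short convergence
proof for Hieu's hybrid method for equilibrium problems and fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the strong convergence of
Hieu's hybrid method for equilibrium problems and fixed point problems. One
inequality both justifies the cutting halfspaces and identifies the limit, no
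series is summed, and a single weak cluster point forces the whole sequence to
converge. The proof also shows that the weak continuity of the bifunction need
not be assumed. Two examples show that two slips in the printed form of the
algorithm have to be corrected.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$.
Given a bifunction $f:C\times C\to\R$, the equilibrium problem (EP) asks for a
point $x^*\in C$ with
\begin{equation}\label{EP}
f(x^*,y)\ge 0,\quad\forall y\in C;
\end{equation}
see \cite{BO}. We write $EP(f,C)$ for the set of such points. The choice
$f(x,y)=\langle A(x),y-x\rangle$, with $A:C\to H$, gives the variational
inequality
\begin{equation}\label{VIP}
\langle A(x^*),y-x^*\rangle\ge 0,\quad\forall y\in C,
\end{equation}
whose solution set is written $VI(A,C)$. We look for solutions of \eqref{EP} in
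the fixed point set $F(S)$ of a nonexpansive mapping $S:C\to C$, and we put
$\F=EP(f,C)\cap F(S)$.

Korpelevich's extragradient method \cite{K} was carried over to EPs by Quoc et
al.\ \cite{QMN}. To obtain convergence in norm, Nadezhkina and Takahashi
\cite{NT}, for \eqref{VIP}, and Anh \cite{A}, for \eqref{EP}, combined it with
the hybrid projection technique, which originates with Haugazeau \cite{Ha} and
was developed in \cite{BC,NaT,SS}. These methods take two proximal steps per
iteration. Using an idea of Popov \cite{P}, Malitsky and Semenov \cite{MS} found
halfspaces $C_n$, $Q_n$ for which one step is enough in the case of \eqref{VIP}.
Hieu extended their method to EPs \cite{H2,H3}, and in \cite{H1} he added the
mapping $S$:
\begin{equation}\label{scheme}
\begin{cases}
y_{n+1}=\argmin\limits_{y\in C}\{\lambda f(y_n,y)+\frac12\|x_n-y\|^2\},\\
z_{n+1}=\alpha_ny_{n+1}+(1-\alpha_n)Sy_{n+1},\\
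x_{n+1}=P_{C_n\cap Q_n}(x_0).
\end{cases}
\end{equation}
The main theorem of \cite{H1} says that the three sequences converge strongly to
the point of $\F$ nearest to $x_0$.

In this paper we give a simpler proof of that theorem. The closest arguments we
know are those of \cite{H1,H2,H3,MS}. We keep their pairing of two consecutive
proximal steps and the standard induction which places $\F$ in $Q_n$. The
savings come from three changes.
\begin{itemize}
\item[i.] The basic estimate is obtained from one expansion of squares, and for
every point of $C$ instead of only for solutions (Lemma \ref{key}). Leaving the
test point free is customary in complexity analysis, as in \cite{N}. Here it
lets the estimate which justifies the cuts identify the limit as well, and the
term $f(y_n,y_{n+1})$ never has to be passed to the limit.
\item[ii.] The earlier proofs show that $\sum\|x_{n+1}-x_n\|^2<\infty$ and then
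apply a lemma on series \cite[Lemma 4]{MS}. Both steps can be omitted, since the
relation $x_{n+1}\in C_n$ says that $\|y_{n+1}-y_n\|^2$ contracts up to a
vanishing error.
\item[iii.] The usual ending, found in those papers and in recent work on
Haugazeau's method \cite[Theorem 3.1]{M}, constructs $P_\F(x_0)$, identifies
every weak cluster point with it, and invokes the Kadec--Klee property. We take
one weak cluster point and substitute it into the inequality defining $Q_n$.
Strong convergence and the existence of $P_\F(x_0)$ follow at once, so there is
no need to prove that $EP(f,C)$ and $F(S)$ are closed and convex.
\end{itemize}
No normal cones or subdifferential calculus are used. The only background is
that closed convex sets are weakly closed and that bounded sequences have weakly
convergent subsequences.

The algorithm printed in \cite{H1} differs in two details from the one analyzed
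there: the choice of $y_1$ and the order of two constants. Taken literally,
either detail can make $C_1$ empty. We prove the theorem for the algorithm that
is analyzed, with all hypotheses and parameter ranges unchanged. Remarks
\ref{slips} and \ref{printed} give the exact relation to the printed version.

Section \ref{pre} lists the hypotheses and one standard lemma. Section
\ref{main} contains the proof and its consequences. Section \ref{num} gives two
examples in which the printed version breaks down.

\section{Preliminaries}\label{pre}

A mapping $S:C\to C$ is nonexpansive when $\|Sx-Sy\|\le\|x-y\|$ for $x,y\in C$.
If a set $D\subset H$ has a unique point nearest to $x$, we call it $P_D(x)$.
Weak convergence is written $\rightharpoonup$.

\begin{definition}
We call a bifunction $f:C\times C\to\R$
\begin{itemize}
\item[i.] monotone, if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
\item[ii.] Lipschitz-type continuous with constants $c_1,c_2>0$, if
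\[
f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in C.
\]
\end{itemize}
\end{definition}

The hypotheses of \cite{H1} on $f$ are:
\begin{itemize}
\item[(A1)] $f$ is monotone and vanishes on the diagonal of $C\times C$;
\item[(A2)] $f$ is Lipschitz-type continuous with constants $c_1,c_2$;
\item[(A3)] $f$ is jointly weakly continuous;
\item[(A4)] each function $f(x,\cdot)$, $x\in C$, is convex and has a
subgradient at every point of $C$.
\end{itemize}
A function with a subgradient at every point of $C$ is, on $C$, a supremum of
continuous affine functions. It is therefore weakly lower semicontinuous.

The next lemma is the classical inequality for proximal points \cite{Mo}. For
$g=0$ it is the usual property of the projection $P_D$.

\begin{lemma}\label{prox}
Let $D\subset H$ be nonempty, closed and convex, let $g:D\to\R$ be convex with a
subgradient at every point, and let $x\in H$. Then $g+\frac12\|x-\cdot\|^2$ has
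a unique minimizer $\bar y$ on $D$, and
\[
\langle x-\bar y,y-\bar y\rangle\le g(y)-g(\bar y),\quad\forall y\in D.
\]
\end{lemma}

\begin{proof}
The objective is weakly lower semicontinuous and strictly convex, and it is
coercive because $g$ has a continuous affine minorant. So $\bar y$ exists and is
unique. Comparing $\bar y$ with $\bar y+t(y-\bar y)$, $0<t\le1$, gives
\[
0\le t\bigl(g(y)-g(\bar y)\bigr)-t\langle x-\bar y,y-\bar y\rangle
+\tfrac12t^2\|y-\bar y\|^2 .
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\section{Convergence analysis}\label{main}

We first state scheme \eqref{scheme} in full, using the abbreviations
\[
d_n=\|x_n-x_{n-1}\|^2,\qquad e_n=\|y_n-y_{n-1}\|^2,\qquad
\beta=2\lambda c_1,\qquad \gamma=1-\tfrac1k-2\lambda c_2 .
\]

\begin{algorithm}[Hieu \cite{H1}]\label{alg}
\textbf{Initialization.} Take $x_0\in H$, $y_0\in C$, $n=0$, and parameters with
\begin{itemize}
\item[a.] $0<\lambda<\frac1{2(c_1+c_2)}$ and $k>\frac1{1-2\lambda(c_1+c_2)}$, so
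that $0<\beta<\gamma$;
\item[b.] $0\le\alpha_n\le a<1$ for all $n$.
\end{itemize}
\textbf{Step 1.} Compute
\[
y_{n+1}=\argmin_{y\in C}\bigl\{\lambda f(y_n,y)+\tfrac12\|x_n-y\|^2\bigr\},
\qquad z_{n+1}=\alpha_ny_{n+1}+(1-\alpha_n)Sy_{n+1},
\]
and let $w_{n+1}$ be a point of $\{y_{n+1},z_{n+1}\}$ farthest from $x_n$.

\noindent\textbf{Step 2.} Put $x_{n+1}=P_{C_n\cap Q_n}(x_0)$, where $C_0=Q_0=H$
and, for $n\ge1$,
\begin{align*}
C_n&=\{z\in H:\|w_{n+1}-z\|^2\le\|x_n-z\|^2+\epsilon_n\},\qquad
\epsilon_n=kd_n+\beta e_n-\gamma e_{n+1},\\
Q_n&=\{z\in H:\langle x_0-x_n,z-x_n\rangle\le0\}.
\end{align*}
Increase $n$ by one and return to Step 1.
\end{algorithm}

\begin{remark}\label{slips}
Here $x_1=x_0$, and $y_1$ comes from Step 1, as in \cite{MS}. The initialization
printed in \cite{H1} has $y_1=y_0$, but the proof of \cite[Lemma 6]{H1} uses
that $y_1$ comes from Step 1. Likewise, our $\epsilon_n$ is the quantity derived
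at the end of that proof, and the one defined in \cite{H3}, while the definition
printed in \cite{H1} has $c_1$ and $c_2$ interchanged.
\end{remark}

All the information we need about the proximal steps is in the following
estimate.

\begin{lemma}\label{key}
Assume {\rm(A2)} and {\rm(A4)}. If $n\ge1$ and $x_0,\dots,x_n$ are defined, then
\begin{equation}\label{K}
\|y_{n+1}-y\|^2\le\|x_n-y\|^2+\epsilon_n+2\lambda f(y_n,y),\quad\forall y\in C.
\end{equation}
\end{lemma}

\begin{proof}
Put $u=x_n-y_{n+1}$, $v=y_{n+1}-y_n$ and $h=x_n-x_{n-1}$, so that
$x_{n-1}-y_n=u+v-h$. Lemma \ref{prox} for the minimizers $y_{n+1}$ and $y_n$,
followed by (A2), gives
\begin{align}
\langle u,y-y_{n+1}\rangle&\le\lambda\bigl(f(y_n,y)-f(y_n,y_{n+1})\bigr),\notag\\
\langle u+v-h,v\rangle&\le\lambda\bigl(f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)\bigr)
\le\lambda\bigl(f(y_n,y_{n+1})+c_1e_n+c_2e_{n+1}\bigr).\label{prev}
\end{align}
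Add the two lines and multiply by $2$. Since
$2\langle u,y-y_{n+1}\rangle=\|u\|^2+\|y_{n+1}-y\|^2-\|x_n-y\|^2$, the result is
\[
\|y_{n+1}-y\|^2-\|x_n-y\|^2+\|u+v\|^2+e_{n+1}-2\langle h,v\rangle
\le2\lambda\bigl(f(y_n,y)+c_1e_n+c_2e_{n+1}\bigr).
\]
Discard $\|u+v\|^2$ and use $2\langle h,v\rangle\le kd_n+e_{n+1}/k$.
\end{proof}

We can now prove \cite[Theorem 1]{H1}.

\begin{theorem}\label{thm}
Suppose that $f$ satisfies {\rm(A1)--(A4)}, that $S:C\to C$ is nonexpansive, and
that $\F=EP(f,C)\cap F(S)\ne\emptyset$. Then Algorithm \ref{alg} is well
defined, and $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ converge strongly to $P_\F(x_0)$.
\end{theorem}

\begin{proof}
Put $r_n=\|x_n-x_0\|$. Expanding $\|z-x_0\|^2$ around $x_n$, we may write the
inequality defining $Q_n$ as
\begin{equation}\label{Q}
\|z-x_n\|^2\le\|z-x_0\|^2-r_n^2,\quad\forall z\in Q_n .
\end{equation}

\noindent\textbf{Claim 1.} \emph{All iterates are defined, and
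$\F\subset C_n\cap Q_n$ for every $n$.}

The inclusion is trivial for $n=0$. Suppose that it holds for $n-1$. The set
$C_{n-1}\cap Q_{n-1}$ is then nonempty, and it is closed and convex because it
is given by affine inequalities. By Lemma \ref{prox} with $g=0$, the point $x_n$
exists and $\F\subset C_{n-1}\cap Q_{n-1}\subset Q_n$. For $z\in\F$ we have
$\|Sy_{n+1}-z\|\le\|y_{n+1}-z\|$ and $f(y_n,z)\le-f(z,y_n)\le0$. Hence, by
\eqref{K},
\[
\|z_{n+1}-z\|^2\le\|y_{n+1}-z\|^2\le\|x_n-z\|^2+\epsilon_n ,
\]
and so $z\in C_n$.

\medskip
\noindent\textbf{Claim 2.} \emph{$r_n$ increases to a finite limit $r$, and
$d_n$, $\epsilon_n$, $\|y_{n+1}-x_n\|$, $\|z_{n+1}-x_n\|$ tend to $0$.}

Inequality \eqref{Q} with $z\in\F$ bounds $r_n$, and with $z=x_{n+1}$ it reads
$d_{n+1}\le r_{n+1}^2-r_n^2$. Thus $r_n\uparrow r<\infty$ and $d_n\to0$. The
relation $x_{n+1}\in C_n$ says that
\begin{equation}\label{contr}
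\|w_{n+1}-x_{n+1}\|^2+\gamma e_{n+1}\le\beta e_n+(d_{n+1}+kd_n).
\end{equation}
Given $\eta>0$, the bracket is eventually at most $(\gamma-\beta)\eta$, and from
then on $e_{n+1}-\eta\le\frac\beta\gamma(e_n-\eta)$. As $0<\beta<\gamma$, we get
$\limsup e_n\le\eta$. So $e_n\to0$, and therefore $\epsilon_n\to0$. Now
\eqref{contr} and $d_n\to0$ give $\|w_{n+1}-x_n\|\to0$, and this number is the
larger of $\|y_{n+1}-x_n\|$ and $\|z_{n+1}-x_n\|$.

\medskip
\noindent\textbf{Claim 3.} \emph{The three sequences converge strongly to
$P_\F(x_0)$.}

By Claim 2 they are bounded, $y_n-x_n\to0$ and $z_n-x_n\to0$. Choose one weakly
convergent subsequence $x_{n_j}\rightharpoonup p$. Then $\|p-x_0\|\le r$, and
$p\in C$ because $y_{n_j}\rightharpoonup p$. By \eqref{K} and Claim 2,
\begin{equation}\label{liminf}
\liminf_{n\to\infty}f(y_n,y)\ge0,\quad\forall y\in C,
\end{equation}
so $p\in EP(f,C)$ by (A3). To see that $Sp=p$ we use Opial's argument \cite{O}.
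We have $\|y_n-Sy_n\|\le\|y_n-z_n\|/(1-a)\to0$. Hence
$\|y_n-Sp\|\le\|y_n-p\|+o(1)$, and
\[
\|p-Sp\|^2+2\langle y_n-p,p-Sp\rangle=\|y_n-Sp\|^2-\|y_n-p\|^2\le o(1).
\]
Along $\{n_j\}$ the inner product tends to $0$, so $Sp=p$.

Thus $p\in\F\subset Q_n$ for \emph{every} $n$, and \eqref{Q} with $z=p$ gives
\[
\|p-x_n\|^2\le r^2-r_n^2\to0 .
\]
So $x_n$, $y_n$ and $z_n$ tend to $p$. Finally, letting $n\to\infty$ in
\eqref{Q} gives $\|z-p\|^2+\|p-x_0\|^2\le\|z-x_0\|^2$ for all $z\in\F$.
Therefore $p$ is the unique point of $\F$ nearest to $x_0$.
\end{proof}

The case $S=I$ is \cite[Corollary 1]{H1}. Since \eqref{liminf} was obtained
without (A3), a variant of Minty's argument \cite{Mi} removes that hypothesis.

\begin{corollary}\label{noA3}
Theorem \ref{thm} holds without {\rm(A3)}.
\end{corollary}

\begin{proof}
We only have to deduce $p\in EP(f,C)$ from \eqref{liminf}. By weak lower
semicontinuity, monotonicity and \eqref{liminf},
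\[
f(y,p)\le\liminf_{j\to\infty}f(y,y_{n_j})
\le-\liminf_{n\to\infty}f(y_n,y)\le0,\quad\forall y\in C.
\]
Fix $y\in C$ and put $p_t=p+t(y-p)$ and $M=(c_1+4c_2)\|y-p\|^2$. For
$0<t\le\frac12$, convexity, (A2) and $f(p_t,p)\le0$ give
\[
0=2f(p_t,p_t)\le f(p_t,p)+f(p_t,p_{2t})
\le2f(p_t,p)+f(p,p_{2t})+Mt^2\le2tf(p,y)+Mt^2 .
\]
Dividing by $t$ and letting $t\to0$, we find $f(p,y)\ge0$.
\end{proof}

This matters for the application to variational inequalities in
\cite[Corollary 2]{H1}, where (A3) can fail: if $A=I$ and $C=H$ has infinite
dimension, then $f(x,0)=-\|x\|^2$ is not weakly continuous.

\begin{corollary}\label{VI}
Let $A:C\to H$ be monotone and $L$-Lipschitz, let $S:C\to C$ be nonexpansive,
and suppose that $VI(A,C)\cap F(S)\ne\emptyset$. Run Algorithm \ref{alg} with
$c_1=c_2=L/2$ and $y_{n+1}=P_C(x_n-\lambda A(y_n))$. Then $\{x_n\}$, $\{y_n\}$,
$\{z_n\}$ converge strongly to $P_{VI(A,C)\cap F(S)}(x_0)$.
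\end{corollary}

\begin{proof}
For $f(x,y)=\langle A(x),y-x\rangle$, the minimizer in Step 1 is the stated
projection. Conditions (A1) and (A4) are clear, and (A2) follows from
\[
f(x,z)-f(x,y)-f(y,z)=\langle A(x)-A(y),z-y\rangle
\le\tfrac L2\|x-y\|^2+\tfrac L2\|y-z\|^2 .
\]
Apply Corollary \ref{noA3}.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm} uses monotonicity only through the implication
$f(z,y)\ge0\Rightarrow f(y,z)\le0$. So it also gives the extension of the
theorem to pseudomonotone bifunctions noted in \cite{H1}. In that setting (A3)
can be weakened to the sequential weak upper semicontinuity of each
$f(\cdot,y)$.
\end{remark}

\begin{remark}\label{printed}
The proof covers the printed version of the algorithm in the following cases.
\begin{itemize}
\item[i.] \emph{If $c_1\le c_2$, the constants in $\epsilon_n$ may be
interchanged.} Put $t=c_1/c_2\le1$. In \eqref{prev}, use the test point
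$y_n+tv\in C$ instead of $y_{n+1}$. By (A2), (A4) and $f(y_n,y_n)=0$,
\begin{align*}
t\langle u+v-h,v\rangle&\le\lambda\bigl(f(y_n,y_n+tv)+c_1e_n+c_2t^2e_{n+1}\bigr)\\
&\le t\lambda\bigl(f(y_n,y_{n+1})+c_2e_n+c_1e_{n+1}\bigr).
\end{align*}
So Lemma \ref{key} holds with $c_1$ and $c_2$ interchanged. The difference
$\gamma-\beta$ is unaffected, and the proof of Theorem \ref{thm} applies
unchanged.
\item[ii.] \emph{The point $y_1\in C$ may be prescribed, for instance as $y_0$,
provided that $\F\subset C_1$.} Indeed, Lemma \ref{key} still holds for $n\ge2$,
and the case $n=1$ served only to prove this inclusion. The proviso can always
be met by setting $C_1=H$.
\end{itemize}
\end{remark}

\section{Numerical examples}\label{num}

Two exact computations show that neither condition in Remark \ref{printed} can
simply be dropped. Write $t^\pm=\max\{\pm t,0\}$, and take $H=\R$, $C=[-1,10]$,
$S=I$ and
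\[
f(x,y)=y^+-x^+-\tfrac1{100}(x^+)^2\,y^- .
\]
Conditions (A1) and (A3) are clear, and $0\in\F$. Condition (A4) holds because
$f(x,\cdot)$ has slope $(x^+)^2/100\le1$ to the left of $0$ and slope $1$ to the
right. For (A2), consider
\[
\Delta=100\bigl(f(x,z)-f(x,y)-f(y,z)\bigr)=(x^+)^2(y^--z^-)+(y^+)^2z^-,
\]
and note that $y^-,z^-\in[0,1]$. If $y\le0$, then $\Delta\le(x^+)^2\le(x-y)^2$.
If $y>0$ and $z\ge0$, then $\Delta=0$. If $y>0>z$, then
\[
\Delta=\bigl(y^2-(x^+)^2\bigr)z^-\le2y\,|y-x^+|\le2|y-z|\,|x-y| .
\]
In all cases $\Delta\le5(x-y)^2+\frac15(y-z)^2$, so (A2) holds with
$c_1=\frac1{20}$ and $c_2=\frac1{500}$.

We use the admissible parameters $\lambda=1$, $k=4$ and start from $x_0=x_1=0$.
In both examples $y_1=-1$. Since $f(-1,y)=y^+$, this gives $y_2=z_2=w_2=0=x_1$
and $e_2=1$. Hence $C_1$ is empty exactly when $\epsilon_1<0$.

\medskip
\noindent\textit{Example 1.} Prescribe $y_0=y_1=-1$, as the printed
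initialization allows. Then $d_1=e_1=0$, so $\epsilon_1=-\gamma<0$ for either
order of $c_1$ and $c_2$. The iterate $x_2$ does not exist.

\medskip
\noindent\textit{Example 2.} Take $y_0=10$. Since $f(10,y)=y-10$, Step 1 gives
$y_1=-1$ and $e_1=121$. With the constants in the printed order,
\[
\epsilon_1=2\lambda c_2e_1-\bigl(1-\tfrac1k-2\lambda c_1\bigr)e_2=0.484-0.65<0,
\]
and again $x_2$ does not exist. With the order used in Algorithm \ref{alg},
$\epsilon_1=12.1-0.746>0$, and $x_n=y_n=z_n=0=P_\F(x_0)$ for all $n\ge2$.

\end{document}
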